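# A SECOND-MOMENT PROOF OF UNIFORM STRONG CONSISTENCY FOR ROBUST ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berrendero (2003) proved that an estimator defined by a monotone estimating equation is strongly consistent, uniformly over a family of distributions. His hypotheses are that the score has bounded differences obeying a summability condition, that the target values are bounded, and that the expected score is uniformly separated from zero on both sides of the target. His proof rests on McDiarmid's inequality. We give a short, self-contained proof under the same hypotheses, with no martingales, conditional expectations or moment generating functions. A truncated variance computation shows that the tail of the squared centered score is at least halved at regular intervals, and this suffices.

KEY WORDS: Uniform strong consistency, estimating equations, bounded differences, exchangeable pairs.
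MSC: 62F12, 62F35, 60E15.

## 1 Introduction

A robust procedure is meant to work for every distribution $F$ in some family $\mathcal F$, so the sample size needed for a given accuracy should not depend on $F$. For an estimator $\hat\theta_n$ of $\theta=\theta(F)$, this requirement is called uniform strong consistency:

$$\lim_{n\to\infty}\ \sup_{F\in\mathcal F}\mathrm P_F\Big\{\sup_{m\ge n}|\hat\theta_m-\theta|>\delta\Big\}=0\quad\text{for every }\delta>0. \tag{1}$$

Zielinski (1998) determined when sample quantiles satisfy (1). Berrendero (2003, Theorem 1) obtained (1) for solutions of monotone estimating equations, under assumptions A1–A3 below. His argument has two parts. As in Huber (1964), monotonicity turns a large error of the estimator into a large deviation of the score. That deviation is then bounded by quoting the inequality of McDiarmid (1989), which carries all the probabilistic work. We keep the first part and replace the second by a few lines that use only independence, symmetry and Markov's inequality.

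Our argument draws on several earlier ideas. We compute a covariance by exchanging one observation with an independent copy. This device is familiar from the variance inequality of Efron and Stein (1981), and the resulting identity, averaged over the orderings of the sample, is Lemma 2.3 of Chatterjee (2008). Chatterjee (2005, 2007) derived concentration inequalities by putting exponentials and powers into identities of this kind. Arenas-Velilla and Joly (2022) obtained sub-Gaussian tails from inequalities like (7) below, by way of the moment generating function. Arratia and Baxendale (2015) replaced that function by a recursion between tail probabilities, in the setting of size bias couplings. Kuszmaul (2025) also gave up sharp constants to obtain elementary proofs of Chernoff-type bounds. What we add is the observation that a truncated linear function in the exchange identity gives at once a recursion strong enough for Berrendero's theorem.

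Section 2 states the theorem and the one lemma it needs. Section 3 explains why a bound as strong as that lemma cannot be avoided, and Section 4 compares the proof with the existing ones. All proofs are in the appendix.

## 2 The result on uniform strong consistency

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$ with common distribution $F\in\mathcal F$. For each $n$ we are given a real score $h(t;x_1,\dots,x_n)$, $t\in\mathbb R$, measurable in the observations. Following Berrendero (2003), we suppose that $H(t,F)\doteq\mathrm E_F\,h(t;X_1,\dots,X_n)$ is the same for all $n$, and we put

$$\hat\theta_n\doteq\inf\{t: h(t;X_1,\dots,X_n)<0\},\qquad \theta=\theta(F)\doteq\inf\{t:H(t,F)<0\}.$$

A function of $n$ arguments has *differences bounded by* $c_1,\dots,c_n$ if changing its $i$th argument alone never changes its value by more than $c_i$. Such a function is bounded. We use the convention $\exp(-\gamma/0)=0$ for $\gamma>0$. Berrendero's assumptions are as follows.

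**A1. Monotonicity.** *For every sample, $h(t;x_1,\dots,x_n)$ is nonincreasing in $t$.*

**A2. Bounded differences.** *For every $t$ and $n$, the function $h(t;\cdot)$ has differences bounded by some $c_{1n}(t),\dots,c_{nn}(t)$. The numbers $v_n(t)\doteq\sum_{i=1}^n c_{in}(t)^2$ satisfy $\sum_{n}\exp\{-\gamma/v_n(t)\}<\infty$ for every $t$ and every $\gamma>0$.*

**A3. Uniform lower bound.** *The set $\{\theta(F):F\in\mathcal F\}$ is bounded and, for every $\delta>0$,*

$$\inf_{F\in\mathcal F}\min\{H(\theta(F)-\delta,F),\,-H(\theta(F)+\delta,F)\}>0. \tag{2}$$

**Theorem 1** (Berrendero, 2003). *If A1, A2 and A3 hold, then so does (1). Moreover,*

$$\sum_{n=1}^\infty\ \sup_{F\in\mathcal F}\mathrm P_F\{|\hat\theta_n-\theta|>\delta\}<\infty\quad\text{for every }\delta>0. \tag{3}$$

**Remark:** The original statement of A2 chooses the constants after $t$, and our notation makes this dependence visible. The original proof uses them at $t=\theta(F)\pm\delta$ and treats them as free of $F$, which is justified when they do not depend on $t$. We cover the dependent case too, by evaluating the score on a fixed finite set.

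The theorem will follow from the next lemma.

**Lemma 1.** *Let $X=(X_1,\dots,X_n)$ have independent components in $\mathbb R^d$, and let $g$ be measurable with differences bounded by $c_1,\dots,c_n$. Put $Z=g(X)-\mathrm Eg(X)$ and $v=\sum_i c_i^2$. Then*

$$\mathrm P\{Z^2>a^2+4v\}\le\tfrac12\,\mathrm P\{Z^2>a^2\}\quad\text{for every }a\ge0. \tag{4}$$

*Consequently, with $\kappa=(\log 2)/4$,*

$$\mathrm P\{|Z|>\alpha\}\le 2\exp(-\kappa\alpha^2/v)\quad\text{for every }\alpha>0. \tag{5}$$

McDiarmid's inequality is (5) with $\kappa=2$. Since A2 holds for every $\gamma>0$, the smaller constant costs nothing in Theorem 1.

## 3 The need for an exponential bound

One might hope to manage with less than (5). Chebyshev's inequality gives a bound of order $v/\alpha^2$. Repeated use of the Efron–Stein inequality gives a bound of order $\exp(-c\alpha/\sqrt v)$ (Boucheron, Lugosi and Massart, 2013, Chapter 3). Neither bound is summable when $v_n=(\log(n+1))^{-3/2}$, a rate that A2 allows.

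In fact, (5) can be recovered from the theorem by an argument that uses no concentration estimate.

**Proposition 1.** *Assertion (1) of Theorem 1, even restricted to $d=1$, to a single distribution and to constants $c_{in}$ free of $t$, implies that (5) holds in the setting of Lemma 1 with some universal $\kappa>0$.*

Thus Theorem 1 and McDiarmid's inequality, with its constant left unspecified, are short consequences of each other. Quoting the inequality leaves the substance of the theorem in the quotation, so the proof of the inequality has to be counted when proofs of the theorem are compared. Proposition 1 serves only to make this point and is not used to prove Theorem 1.

## 4 Further remarks

Written out in full, the original route to (5) has five steps:

1. Construct the Doob martingale of the score.
2. Bound the conditional ranges of its increments.
3. Prove the lemma of Hoeffding (1963) on exponential moments.
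4. Multiply the resulting estimates by successive conditioning.
5. Apply Markov's inequality and optimize a free parameter.

If the constant is sacrificed, step 3 can be replaced by a convexity bound and a comparison of power series, as in Azuma (1967); see Wei (2026, Appendix A.2) for a recent short account. The other steps remain. The exchangeable pairs route avoids the martingale, but it derives and integrates a differential inequality for the moment generating function before reaching step 5.

Here this work is done by the single computation (7), followed by Markov's inequality. For $a=0$ the computation is just a bound on the variance. For $a>0$ the same lines gain the factor $\mathrm P\{|Z|>a\}$, and this factor produces the exponential decay. The only analytic facts needed are that $\operatorname{sign}(z)(|z|-a)_+$ is 1-Lipschitz and that $2a|z|\le a^2+z^2$. For numerical sample size calculations, McDiarmid's constant remains preferable.

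## Appendix: proofs

**Proof of Lemma 1:** If $v=0$, then $Z=0$ and there is nothing to prove. So let $v>0$, and subtract a constant from $g$ so that $Z=g(X)$. Let $Y$ be an independent copy of $X$ and set

$$D_i\doteq g(Y_1,\dots,Y_{i-1},X_i,X_{i+1},\dots,X_n)-g(Y_1,\dots,Y_{i-1},Y_i,X_{i+1},\dots,X_n).$$

Then $|D_i|\le c_i$ and $\sum_iD_i=Z-g(Y)$. Exchanging $X_i$ and $Y_i$ preserves the law of $(X,Y)$. It turns $D_i$ into $-D_i$, and it turns $Z$ into a variable $Z_i$ that has the law of $Z$ and satisfies $|Z-Z_i|\le c_i$.

The function $\varphi(z)\doteq\operatorname{sign}(z)(|z|-a)_+$ is 1-Lipschitz and vanishes on $[-a,a]$, so

$$|\varphi(Z)-\varphi(Z_i)|\le c_i\big(\mathbf 1\{|Z|>a\}+\mathbf 1\{|Z_i|>a\}\big). \tag{6}$$

We use first that $g(Y)$ is centered and independent of $Z$, then the exchange, and then (6):

$$\mathrm E[Z\varphi(Z)]=\sum_{i=1}^n\mathrm E[D_i\varphi(Z)]=\frac12\sum_{i=1}^n\mathrm E\big[D_i\big(\varphi(Z)-\varphi(Z_i)\big)\big]\le v\,\mathrm P\{|Z|>a\}. \tag{7}$$

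The product $z\varphi(z)$ is never negative, and for $z^2>a^2+4v$ it equals $z^2-a|z|\ge(z^2-a^2)/2>2v$. Hence the left side of (7) is at least $2v\,\mathrm P\{Z^2>a^2+4v\}$, which proves (4).

Applying (4) with $a^2=0,4v,8v,\dots$ gives $\mathrm P\{Z^2>4kv\}\le2^{-k}$ for every integer $k\ge0$. The choice $k=\lfloor\alpha^2/(4v)\rfloor$ gives (5). □

**Proof of Theorem 1:** Fix $\delta>0$, and take $\alpha>0$ smaller than the infimum in (2). Write $h_n(t)=h(t;X_1,\dots,X_n)$. Since the values $\theta(F)$ are bounded, there is a finite set $T$ of multiples of $\delta$ that contains, for each $F\in\mathcal F$, a point $s\in[\theta-2\delta,\theta-\delta]$ and a point $t\in[\theta+\delta,\theta+2\delta]$. By A1 the function $H(\cdot,F)$ is nonincreasing, so $H(s,F)>\alpha$ and $H(t,F)<-\alpha$.

If $|h_n(u)-H(u,F)|\le\alpha$ for all $u\in T$, then $h_n(s)>0>h_n(t)$, and A1 gives $s\le\hat\theta_n\le t$. Therefore, by (5),

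$$\sup_{F\in\mathcal F}\mathrm P_F\{|\hat\theta_n-\theta|>2\delta\}\le 2\sum_{u\in T}\exp\{-\kappa\alpha^2/v_n(u)\}.$$

The right side is summable in $n$ by A2. As $\delta$ is arbitrary, this proves (3). By the union bound, the supremum over $F$ in (1) is at most the tail of the series (3) from $n$ onwards, so it tends to zero. □

**Proof of Proposition 1:** Every distribution on $\mathbb R^d$ is the image of the uniform distribution $U$ on $(0,1)$ under a Borel map $\mathbb R\to\mathbb R^d$. Composing the arguments of $g$ with such maps preserves the bounds $c_i$. After also rescaling $g$, it is enough to prove (5) for centered functions of independent uniform variables and for $\alpha=1$.

Suppose that no $\kappa>0$ works. For each $k\ge1$ there is then a centered function $g_k$ of $n_k$ uniform variables, whose squared difference bounds have sum $w_k>0$, such that

$$p_k\doteq\mathrm P\{|g_k|>1\}>2\exp\{-1/(kw_k)\}.$$

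Put $N_k=\lceil1/p_k\rceil$, so that $1\le N_kp_k\le2$. For $\gamma>0$ and $k\ge1/\gamma$,

$$N_k\exp(-\gamma/w_k)\le N_k(p_k/2)^{\gamma k}\le 2^{1-\gamma k}. \tag{8}$$

Divide the positive integers into consecutive blocks: first $N_1$ blocks of length $n_1$, then $N_2$ blocks of length $n_2$, and so on. If $n$ ends a block of the $k$th group, define

$$h(t;x_1,\dots,x_n)=g_k(x_{n-n_k+1},\dots,x_n)-t,$$

for which we can take $v_n=w_k$. For all other $n$, define $h(t;x_1,\dots,x_n)=-t$ and take $c_{in}=1/n$, so that $v_n=1/n$.

With $\mathcal F=\{U\}$ we have $H(t,U)=-t$ for every $n$, and $\theta=0$. Thus A1 and A3 hold, and A2 follows from (8). At the end of a block of the $k$th group, $\hat\theta_n$ is the value of $g_k$ on that block. The events $\{|\hat\theta_n|>1\}$ at the ends of the blocks are therefore independent, and their probabilities sum to $\sum_kN_kp_k=\infty$. By the second Borel–Cantelli lemma, infinitely many of them occur almost surely. This contradicts (1). □
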